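# When Is a Pure Additive Model Identifiable? A Sharp Integrability Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The pureness condition is meant to make an additive model with interactions identifiable. The main theorem of pureGAM states that it does so at every order $k$ when the feature density has grid-closed support. We show that this statement fails even for smooth positive densities on a cube, and we prove a sharp replacement. Under a geometric assumption on the support, pairwise models are identifiable for every density. For $k\ge3$, identifiability holds when the $k$-variate marginal densities lie in $L^r$, their reciprocals lie in $L^s$, and $k/r+(k-1)/s\le1$. For every other pair $(r,s)$ it can fail. We also prove that finitely many moments of the density and its reciprocal give existence, uniqueness and stability together, including cases where no square-integrable decomposition exists.

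**KEYWORDS:** Generalized Additive Model; Pureness; Identifiability; Functional ANOVA; Critical Exponent

**Table 1: Guarantees for pure models of order $k$**

| Result | Condition on the density | Conclusion |
|---|---|---|
| Stone [13] | bounded above and below on a box | existence, uniqueness |
| Theorem 3.1, $k\le2$ | none | uniqueness |
| Theorem 3.1, $k\ge3$ | $k/r+(k-1)/s\le1$ | uniqueness |
| Theorem 3.2, $k\ge3$ | $k/r+(k-1)/s>1$ | uniqueness can fail |
| Theorem 3.3 | $w,1/w\in L^n$, $n\ge72k(k+1)^2$ | existence, uniqueness, stability |

(1) Theorem 3.1 assumes an admissible support (Definition 2).
(2) In Theorem 3.3 the components lie in $L^t$, where $1/t=1/2+6k/n$.

## 1 INTRODUCTION

An additive model with interactions is read one component at a time, so its components should be determined by its predictions. Sun et al. [14] pursue this goal in pureGAM by making each component orthogonal to all functions of fewer of its variables. Their Theorem 3.1 asserts that the resulting least-squares problem has a unique solution whenever the support is grid-closed, as every open set is.

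However, the support alone does not decide the matter. Suppose that pure components sum to zero on a cube. A component of highest order is then a sum of functions of fewer variables, and pureness seems to make it orthogonal to itself. But those functions need not be square-integrable, even though their sum is. We determine how much integrability of the density closes this gap.

**Uniqueness.** Pairwise models need no integrability. At order $k\ge3$, it suffices that the $k$-variate marginals are bounded below and lie in $L^k$, or are bounded above with reciprocals in $L^{k-1}$, or satisfy any condition on the segment between these two.

**Optimality.** Beyond this segment there are smooth positive densities under which the zero function has a nonzero pure decomposition.

**Existence.** Under higher moments, every target has exactly one optimal pure model, if components may be slightly less than square-integrable.

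Our contributions are as follows.

1. We prove uniqueness up to and including the critical exponents (Theorem 3.1).
2. We give counterexamples for all remaining exponents (Theorem 3.2).
3. We prove existence and Lipschitz stability without closedness of the additive model space (Theorem 3.3).

## 2 RELATED WORK

**Pure decompositions.** Hoeffding [7] treated independent features, and Stone [13] treated densities bounded above and below. Grid closure comes from Hooker [8]. It enters [14] through Lemma A.4 there, which asserts that pure components are linearly independent. Theorem 3.2 disproves that lemma even for rectangular supports. Lengerich et al. [11] purify fitted tree models.

**Dependent features.** Chastaing et al. [2] assume $w\ge Mw_uw_{u^c}$ for all $u$. Il Idrissi et al. [9] assume an intersection property and positive definiteness of a matrix of subspace angles. Both obtain square-integrable components for every target. Our theorems cover densities for which that conclusion is false (Section 3.4.2), although we do not claim to contain these two results. Ferrere et al. describe the spaces of pure functions [4] and give a closed form for categorical features [5]. Kuskova et al. [10] prove closedness of the model space for a trivariate Gaussian family.

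**Techniques.** The gap above is analogous to the non-density of smooth functions in weighted Sobolev spaces [16]. Paired moment conditions on a weight and its reciprocal are familiar from nonuniformly elliptic equations [1, 15]. Our pairwise argument is the usual contraction argument for Dirichlet forms. The removal of heavy slices in Lemma A.2 is modeled on the "fat faces" of Evra and Kaufman [3]. The geometric series of chains in Lemma A.4 is a device from $\ell^1$-homology [12].

## 3 APPROACH

### 3.1 Modeling

Feature $i\in[p]$ takes values in a probability space $(\mathcal X_i,\nu_i)$, numerical or categorical. The features have joint density $w$ with respect to $\nu=\bigotimes_i\nu_i$. The reference measures may be chosen freely, for instance as the marginal laws.

Let $E_i$ integrate out $x_i$ against $\nu_i$. Put $M_u=\prod_{i\notin u}E_i$ and $w_u=M_uw$. The symbols $L^q$, $\|\cdot\|_q$ and $\int$ refer to $\nu$, while $L^q(w)$ and $w(R)$ refer to $w\,d\nu$.

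**Definition 1.** *A function $f_u(x_u)\in L^1(w)$ is pure if $E_i(f_uw_u)=0$ for all $i\in u$.*

For $f_u\in L^2(w)$, this means orthogonality to every square-integrable function of a proper subset of $x_u$. Given $F=\mathbb E(Y\mid x)\in L^2(w)$ and $1\le k\le p$, the pureGAM problem, with its constant term included, is

$$\min\int\Big(F-\sum_{|u|\le k}f_u\Big)^2w\quad\text{over pure }f_u\in L^2(w).\tag{1}$$

Components that agree $w$-almost everywhere are identified.

**Definition 2.** *The support is $k$-admissible if one of the following holds.*

- **(S1)** *$w>0$ almost everywhere.*
- **(S2)** *Each $\mathcal X_i$ is an open interval, $\nu_i$ is equivalent to Lebesgue measure on it, and $\{w>0\}$ agrees up to a null set with an open set $\Omega$. For $|u|\le k$ with $|u|\ne2$, the projection $\Omega_u$ is the whole box $\prod_{i\in u}\mathcal X_i$. For $|u|=2\le k$, it is connected and its horizontal and vertical sections are intervals.*

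For $k\le2$, (S2) allows every convex open support. For any $k$, it restricts only the projections of $\Omega$ onto at most $k$ coordinates.

### 3.2 Uniqueness and Its Threshold

**Theorem 3.1.** *Let the support be $k$-admissible. Problem (1) has at most one solution in each of the following cases.*

*(a) $k\le2$.*

*(b) $k\ge3$, and $w_u\in L^r$ and $1/w_u\in L^s$ for all $|u|=k$, where $r,s\in[1,\infty]$ satisfy*

$$\frac kr+\frac{k-1}s\le1.\tag{2}$$

**Theorem 3.2.** *Let $3\le k<p$, and let $r,s\in[1,\infty]$ violate (2). There is a smooth, strictly positive Lebesgue density $w$ on $(0,1)^p$ with the following properties.*

- *$w_u\in L^r$ and $1/w_u\in L^s$ for all $|u|\le k$.*
- *Some $k+1$ nonzero pure components in $L^2(w)$, on distinct sets of $k$ features, sum to zero.*

*Hence (1) has infinitely many solutions whenever it has one, as it does for $F=0$.*

The proofs are in Appendices A.1 and A.2.

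**Remark 1.** For $r=s$ the threshold is exactly $2k-1$. Thus five moments of the trivariate marginals and their reciprocals identify a three-way model on an admissible support, for any number of features. No smaller exponent does.

### 3.3 Existence and Stability

Let $\mathcal G_k$ be the space of sums of $L^2(w)$ functions of at most $k$ features.

**Theorem 3.3.** *Suppose $\|w\|_n,\|1/w\|_n\le K$ for some finite $n\ge72k(k+1)^2$, and put $1/t=1/2+6k/n$. For every $F\in L^2(w)$, problem (1) posed over pure $f_u\in L^t(w)$ has exactly one solution. Its loss equals the infimum of the loss over $\mathcal G_k$. The solution is linear in $F$, and*

$$\sum_{|u|\le k}\|f_u\|_{L^t(w)}\le C(p,k,n,K)\,\|F\|_{L^2(w)}.$$

The proof is in Appendix A.3.

**Remark 2.** A pure model with finite loss is the solution for its own sum. If its excess loss is $\varepsilon$, its components are therefore within $C\sqrt\varepsilon$ of the optimal ones in $L^t(w)$.

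### 3.4 Analysis and Discussion

*3.4.1 Grid Closure Also Fails for $k\le2$.* The uniform law on $(0,1)^p\cup(1,2)^p$ is grid-closed. The functions $\operatorname{sign}(x_1-1)$ and $-\operatorname{sign}(x_2-1)$ are pure and sum to zero. So Theorem 3.1(a) needs a different support assumption from that of [14].

*3.4.2 Theorem 3.3 Fails with $t=2$.* Let $\nu$ be uniform on $\{\pm1\}^2\times(0,1)$ and put

$$w=1+\rho(x_3)x_1x_2,\qquad 1-\rho(z)=\frac1{\log(e/z)}.$$

Then $w\le2$ and $1/w$ has all moments. Let $\varphi(z)$ be $(z\log(e/z))^{-1/2}$ minus its mean, and let $F=\varphi(x_3)(x_1-x_2)$. We have $\int F^2w=2\int\varphi^2(1-\rho)<\infty$.

Since $w_{13}=w_{23}=1$, the components $\varphi(x_3)x_1$ and $-\varphi(x_3)x_2$ are pure. They lie in $L^t(w)$ exactly when $t<2$. By the uniqueness in Theorem 3.3, $F$ has no square-integrable pure decomposition of any order. Truncating and recentering $\varphi$ drives the loss to zero, so (1) has no solution for $k=2$.

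*3.4.3 Scope.* Condition (2) is optimal among moment conditions of this form on the $k$-variate marginals. An individual density that violates it may still be identifiable. Admissibility is only a sufficient support condition. The cubic bound on $n$ in Theorem 3.3 is not optimized, but Theorem 3.2 shows that $n\ge2k-1$ is necessary for $3\le k<p$.

## CONCLUSION

On admissible supports, pureness identifies pairwise models under every density. From order three onward the size of the density matters, and the exact moment threshold is $k/r+(k-1)/s=1$. Finitely many further moments of the joint density and its reciprocal make the problem well posed in a slightly larger space, with no loss of accuracy.

## A PROOFS OF THEOREMS AND LEMMAS

Put $\Pi_u=\prod_{i\in u}(I-E_i)$. A function $d\in L^1$ has *degree less than $j$* if $\Pi_vd=0$ whenever $|v|\ge j$. Expanding $\prod_i(E_i+(I-E_i))$ gives Hoeffding's identity $d=\sum_vM_v\Pi_vd$. By Jensen's inequality, passing to a smaller marginal increases neither $\|w_u\|_r$ nor $\|1/w_u\|_s$.

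A *null family* is a family of pure components $(f_u)_{|u|\le k}$ whose sum vanishes $w$-a.e. A *top component* is a nonzero $f_u$ with $|u|$ largest. In a null family it has $u\ne\emptyset$.

### A.1 Proof of Theorem 3.1

For a function of $x_u$, define the mixed difference

$$\Delta f(x,x')=\sum_{v\subseteq u}(-1)^{|v|}f(x'_v,x_{u\setminus v}).$$

**Lemma A.1.** *Let $f_u$ be a top component of a null family on a $k$-admissible support. If $|u|\ne2$ or (S1) holds, then $\Delta f_u=0$ a.e. If $|u|=2$, then $f_u$ is $w$-a.e. a sum of two measurable univariate functions.*

*Proof.* Under (S1), apply the mixed difference in the coordinates $u$ to $\sum_vf_v=0$. It annihilates every $f_v$ with $v\not\supseteq u$, so $\Delta f_u=0$ a.e. For $|u|=2$, fixing a typical $x'$ gives the two univariate functions.

Under (S2), the same argument works on every open box inside $\Omega$. So each point of $\Omega_u$ lies in an open box $B$ with $\Delta f_u=0$ a.e. on $B\times B$.

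Suppose $|u|\ne2$ and fix a compact box in $\Omega_u$. By compactness, $\Delta f_u$ vanishes for almost all sufficiently close pairs in this box. For an arbitrary pair, divide each segment from $x_i$ to $x_i'$ into $N$ equal parts, with $N$ large and fixed. Then $\Delta f_u(x,x')$ is the sum of the mixed differences over the $N^{|u|}$ small boxes. The pair defining each small box is an invertible linear image of $(x,x')$, so each term vanishes a.e. Exhausting $\Omega_u$ by compact boxes proves the claim.

Suppose $u=\{1,2\}$. Locally $f_u=A(x_1)+A'(x_2)$ a.e., with $A$ and $A'$ unique up to constants. Vertical sections are connected, so the germ of $A$ at $x_1$, modulo constants, does not depend on $x_2$. Adjusting constants successively along the interval $\mathcal X_1$ joins these germs into one measurable function $A$. Construct $A'$ likewise. Then $f_u-A-A'$ is locally constant a.e. on the connected set $\Omega_u$, hence constant. □

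The next lemma removes a small set from a function with vanishing marginals while keeping those marginals under control.

**Lemma A.2.** *Let $1\le j\le p$ and $1<a,b\le2$. Suppose $\|g\|_b\le1$ and $M_ug=0$ for all $|u|=j-1$. For $T\ge1$ and $\Lambda\ge T^j$, put*

$$R_v=\{M_v|g|^b>\Lambda T^{|v|-j}\},\qquad R=\bigcup_{|v|\le j}R_v.$$

*Then $\nu(R)\le CT^{j-1}/\Lambda$. For every $d\in L^a$ of degree less than $j$, the product $dg$ is integrable on $R^c$, and*

$$\Big|\int_{R^c}d\,g\Big|\le C\|d\|_a\,T^{-1/a}\Lambda^{1/a+1/b-1}\Big(\int_R|g|^b\Big)^{1-1/a}.\tag{3}$$

*Here $C$ depends only on $p$.*

*Proof.* The set $R_\emptyset$ is empty, and Markov's inequality for the other $R_v$ bounds $\nu(R)$. Grouping the terms of Hoeffding's identity gives $d=\sum_{|u|=j-1}d_u(x_u)$ with $\|d_u\|_a\le C\|d\|_a$.

Fix such a $u$. The set $A=\bigcup_{v\subseteq u}R_v$ depends only on $x_u$, and $g1_{R^c}$ vanishes on it. Outside $A$,

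$$H:=M_u(|g|^b1_R)\le M_u|g|^b\le\Lambda/T.$$

In particular $M_u(|g|1_{R^c})$ is bounded, so $d_ug1_{R^c}$ is integrable. For $v\not\subseteq u$ with $|v|\le j$, Markov's inequality and $M_uM_v=M_{u\cap v}$ give, outside $A$,

$$M_u1_{R_v}\le\frac{M_{u\cap v}|g|^b}{\Lambda T^{|v|-j}}\le T^{|u\cap v|-|v|}\le\frac1T.$$

Thus $M_u1_R\le C/T$ outside $A$. There, $M_ug=0$ and Hölder's inequality yield

$$|M_u(g1_{R^c})|=|M_u(g1_R)|\le(C/T)^{1-1/b}H^{1/b}\le CT^{-1/a}\Lambda^{1/a+1/b-1}H^{1-1/a}.$$

The last step uses $H\le\Lambda/T$ and $1/a+1/b\ge1$. Multiply by $|d_u|$, integrate using Hölder's inequality, and sum over $u$. □

**Lemma A.3.** *Let $1\le j\le p$ and $1<a,b\le2$ satisfy $(j-1)/a+j/b\le j$. Let $d\in L^a$ have degree less than $j$, and let $g\in L^b$ satisfy $M_ug=0$ for all $|u|=j-1$. If $dg\ge0$, then $dg=0$ a.e.*

*Proof.* Scale $g$ so that $\|g\|_b\le1$, take $\Lambda=T^j$, and let $T\to\infty$. The total power of $T$ in (3) is $(j-1)/a+j/b-j\le0$. Also $\nu(R)\to0$, so $\int_R|g|^b\to0$. Hence $\int_{R^c}d\,g\to0$, and Fatou's lemma gives $\int d\,g=0$. □

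*Proof of Theorem 3.1.* The feasible families form a linear space, and the loss is strictly convex in their sum. Two solutions therefore differ by a null family. Suppose this family has a top component $f=f_u$, and put $j=|u|$.

If $j=1$, Lemma A.1 makes $f$ constant, and pureness makes it zero.

If $j=2$, write $f=A+A'$ with univariate $A,A'$. Let $\theta_N$ clip values to $[-N,N]$, and put $f_N=\theta_N(A)+\theta_N(A')$. Since $\theta_N$ is odd and 1-Lipschitz, $|f_N|\le|f|$. Pureness gives $\int ff_Nw=0$, and dominated convergence gives $\int f^2w=0$.

If $j\ge3$, put $g=fw_u$ and

$$\frac1a=\frac12+\frac1{2s},\qquad\frac1b=\frac12+\frac1{2r}.$$

Condition (2) forces $r,s>1$, so $1<a,b\le2$. Since $f\sqrt{w_u}\in L^2$, Hölder's inequality gives $f\in L^a$ and $g\in L^b$. Integrating $\Delta f=0$ over $x'$ gives $\Pi_uf=0$, so $f$ has degree less than $j$. Pureness gives $M_vg=0$ for all $|v|=j-1$. Finally,

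$$\frac{j-1}a+\frac jb=j-\frac12+\frac12\Big(\frac jr+\frac{j-1}s\Big)\le j.$$

Lemma A.3 gives $f^2w_u=0$.

In every case $f=0$, a contradiction. □

### A.2 Proof of Theorem 3.2

For an alternating function $\phi$, let $\delta\phi(v_0,\dots,v_m)=\sum_i(-1)^i\phi(v_0,\dots,\widehat{v_i},\dots,v_m)$. Then $\delta\delta=0$. On a vertex set we identify alternating functions with oriented chains or cochains. A simplex with a repeated vertex is zero.

**Lemma A.4.** *Let $k\ge3$. There are disjoint finite sets $V_0,V_1,\dots$ of equal size, with union $V$, and alternating functions $\alpha$ on $V^{k-1}$ and $z$ on $V^k$, such that:*

1. *Both vanish on a tuple unless it lies in some $V_\ell\cup V_{\ell+1}$, where $|\alpha|\le C2^\ell$ and $|z|\le C2^{-\ell}$.*
2. *$\sum_{v\in V}z(v,v_2,\dots,v_k)=0$ for all $v_2,\dots,v_k$.*
3. *$z=\delta\alpha=\pm1$ on the orderings of one $k$-set, and $z\,\delta\alpha=0$ on all other tuples.*

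*Proof.* Let $S$ be the boundary of a simplex on $k$ vertices. It is a $(k-2)$-sphere, with fundamental cycle $[S]$. Fix a cochain $\omega$ with $\omega([S])=1$.

Since $k-2\ge1$, this sphere has self-maps of degrees 2 and 1. A continuous map between finite complexes is homotopic to a simplicial map on every sufficiently iterated barycentric subdivision [6, Theorem 2C.1]. We obtain a subdivision $\Gamma$ of $S$ and simplicial maps $\pi^-:\Gamma\to S^-$ and $\pi^+:\Gamma\to S^+$ of degrees 2 and 1. Here $S^\pm$ are copies of $S$, and the three vertex sets are taken disjoint. For $k=3$, one can take $\Gamma$ to be a hexagon.

Order the vertices of $\Gamma$. Form $y^\pm$ by replacing each increasing simplex $[v_0,\dots,v_{k-2}]$ in $[\Gamma]$ with its prism

$$\sum_i(-1)^i[v_0,\dots,v_i,\pi^\pm v_i,\dots,\pi^\pm v_{k-2}].$$

The prism identity [6, proof of Theorem 2.10] gives $\partial y^\pm=\pi^\pm_*[\Gamma]-[\Gamma]$. So $y=y^+-y^-$ satisfies $\partial y=[S^+]-2[S^-]$.

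The cochain $(\pi^-)^*\omega-2(\pi^+)^*\omega$ vanishes on $[\Gamma]$. On the sphere $\Gamma$ it is therefore a coboundary $\delta\beta$. Extend $\beta$ by zero, and extend $\pi^\pm$ by the identity on $S^\pm$. Define $\alpha$ as follows:

- on tuples of vertices of $\Gamma\cup S^-$, it is $(\pi^-)^*\omega$;
- on tuples of vertices of $\Gamma\cup S^+$ that meet $S^+$, it is $2(\pi^+)^*\omega+\delta\beta$;
- on other tuples, it is zero.

The second formula also holds on the simplices of $\Gamma$, hence on every facet of a simplex of $y^+$. Each simplex of $y^\pm$ contains two vertices identified by $\pi^\pm$, so $\delta\alpha$ vanishes on it. Moreover, $\alpha=\omega$ on $S^-$ and $\alpha=2\omega$ on $S^+$.

Now join copies of this construction in a row $S_0,\Gamma_0,S_1,\Gamma_1,\dots$, and let $V_\ell$ consist of the vertices of $S_\ell$ and $\Gamma_\ell$. Multiply $\alpha$ by $2^\ell$ on copy $\ell$. These definitions agree on the shared spheres, and we set $\alpha=0$ elsewhere. Let $\sigma_0$ be the simplex with boundary $[S_0]$, and put

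$$z=\sigma_0+\sum_{\ell\ge0}2^{-\ell-1}y_\ell.$$

The boundaries telescope, so $\partial z=0$, which is property 2. Property 1 holds by construction. Property 3 follows from $\delta\alpha(\sigma_0)=1$ and the vanishing of $\delta\alpha$ on the prisms. □

*Proof of Theorem 3.2.* It suffices to treat $p=k+1$, since independent uniform features can be appended. Number the features $0,\dots,k$.

**Exponents.** Since (2) fails, we can choose $\xi\in[0,2]$ and $\zeta\ge0$ with

$$\xi r<k,\qquad\zeta s<k-1,\qquad\xi+\zeta>1.$$

For $r=\infty$ the first condition means $\xi=0$, and for $s=\infty$ the second means $\zeta=0$. Choose $\tau$ with

$$k-\xi<2\tau<k-1+\zeta,\tag{4}$$

and put $h_\ell=2^{-\ell/\tau}$.

**Two functions.** Split $(h_{\ell+1},h_\ell)$ into equal intervals $I_v$, $v\in V_\ell$, and let $v(x)$ be the index of the interval containing $x$. Let $J_v$ be the middle third of $I_v$. On $(0,1)^k$ define, almost everywhere,

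$$\phi(x)=\delta\alpha(v(x_1),\dots,v(x_k)),\qquad g(x)=\sum_{\mathbf v\in V^k}z(\mathbf v)\prod_{i=1}^k\frac{1_{J_{v_i}}(x_i)}{|J_{v_i}|}.$$

By Lemma A.4, $\delta\phi=0$, $E_ig=0$ for every $i$, and $\int\phi g=k!$.

**The density.** Choose smooth functions $0\le\chi_v\le1$, compactly supported in the interior of $I_v$ and equal to 1 on $J_v$. Let $\mathcal T_\ell$ consist of the $(k+1)$-tuples from $V_\ell\cup V_{\ell+1}$ whose set of entries is a $k$-set on which $z\ne0$. Put

$$m(x)=\Big(\sum_{|u|=k-1}\frac1{\sum_{i\in u}x_i}\Big)^{-1},\qquad w(x)\propto m(x)^\zeta+\sum_\ell h_\ell^{-1-\xi}\sum_{\mathbf v\in\mathcal T_\ell}\prod_{i=0}^k\chi_{v_i}(x_i).$$

The sum over $\ell$ is locally finite, and its $\ell$-th term has mass $O(h_\ell^{k-\xi})$. So $w$ is a smooth, positive, symmetric density. Let $W$ be its common $k$-variate marginal.

Since $\zeta s<k-1$, we have $m^{-\zeta}\in L^s$. Hence $1/w$ and $1/W$ lie in $L^s$. The function $m$ is bounded, and the $\ell$-th term contributes $O(h_\ell^{-\xi})$ to $W$, supported in $(h_{\ell+2},h_\ell)^k$. Each point lies in at most two of these cubes, so $\xi r<k$ gives $W\in L^r$.

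On the $O(1)$ boxes of level $\ell$ that support $g$, we have $W\ge ch_\ell^{-\xi}$ and $|g|\le Ch_\ell^{\tau-k}$. By (4),

$$\int g^2/W\le C\sum_\ell h_\ell^{2\tau-k+\xi}<\infty.$$

Deleting an entry from a tuple in $\mathcal T_\ell$ leaves either a repeated vertex or a simplex of $z$. Thus $|\phi|\le1$ on the support of the sum over $\ell$. For the term $m^\zeta$, expand $\phi$ into its $k$ terms $\pm\alpha$. At level $\ell$, such a term is $O(h_\ell^{-\tau})$, and its $k-1$ arguments are below $h_\ell$, which forces $m\le kh_\ell$. By (4) again,

$$\int\phi^2W\le C+C\sum_\ell h_\ell^{-2\tau+k-1+\zeta}<\infty.$$

**The null family.** Let $f$ be the orthogonal projection of $\phi$ onto the pure functions in $L^2(W)$. The function $g/W\in L^2(W)$ is pure and has inner product $k!$ with $\phi$. Hence $f\ne0$. Since $W$ is symmetric and $\phi$ is alternating, $f$ is alternating.

The residual $\phi-f$ is an $L^2(W)$ limit of sums $d_N$ of functions of $k-1$ variables. It is also the limit of their antisymmetrizations $\tilde d_N$. Up to a constant factor, $\delta\tilde d_N$ is the antisymmetrization of $d_N(x_1,\dots,x_k)$ over all $k+1$ variables. This is zero, because each summand of $d_N$ ignores two of those variables. Passing to an a.e. convergent subsequence gives $\delta f=\delta\phi=0$. That is,

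$$\sum_{i=0}^k(-1)^if(x_0,\dots,\widehat{x_i},\dots,x_k)=0\quad\text{a.e.}$$

Each term is nonzero and pure, because all $k$-variate marginals equal $W$. □

### A.3 Proof of Theorem 3.3

The hypothesis implies (S1). Write $\mathbb L(y)=L^q(w)$ with $1/q=1/2+y$, so that $\mathbb L(y)$ and $\mathbb L(-y)$ are dual. For $0\le y\le1/4$, Hölder's inequality gives continuous inclusions

$$\mathbb L(y)\subset L^{\tilde q}\subset\mathbb L(y+2/n),\qquad1/\tilde q=(1/2+y)(1+1/n)\le1.\tag{5}$$

In particular, $\Pi_u$ maps $\mathbb L(y)$ boundedly into $\mathbb L(y+2/n)$.

Let $P_u$ be the orthogonal projection of $L^2(w_u)$ onto the pure functions. The residual $h-P_uh$ is a limit of sums of functions of fewer variables. By (5),

$$\Pi_uP_uh=\Pi_uh.\tag{6}$$

**Lemma A.5.** *Let $1\le|u|\le k$ and $1/n\le y\le1/(12(k+1)^2)$. On functions of $x_u$, $P_u$ extends to a bounded map from $\mathbb L(y)$ to $\mathbb L((1+1/k)y)$. Its norm is bounded in terms of $p,k,n,K,y$. Its values are pure and satisfy (6).*

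*Proof.* Put $\eta=(1+1/k)y$, so that $1/n\le\eta\le1/(12k(k+1))$. By self-adjointness, it suffices to bound $P_u$ from $\mathbb L(-\eta)$ to $\mathbb L(-y)$. Pureness and (6) then pass to limits.

Let $h(x_u)$ have norm at most 1 in $\mathbb L(-\eta)$. Put $f=P_uh$, $g=fw_u$ and $a=b=2n/(n+1)$. Then $\|f-h\|_a$ and $\|g\|_b$ are at most $\sqrt K$.

For $\Lambda\ge1$, apply Lemma A.2 to $g/\sqrt K$ with $j=|u|$, $T=\Lambda^{6\eta}$ and $d=f-h$. This is allowed by (6) and $6k\eta\le1$. The set $R$ depends only on $x_u$, and $|g|\le\sqrt K\Lambda^{1/b}$ outside it. Since $\int(f-h)fw=0$, inequality (3) gives

$$\Big|\int_R(f-h)fw\Big|\le C\Lambda^{-3\eta+1/n}\le C\Lambda^{-2\eta}.$$

Also $w(R)\le K\nu(R)^{1-1/n}\le C\Lambda^{-(1-6k\eta)}$. Using $f^2\le h^2+2f(f-h)$ and Hölder's inequality, we obtain

$$\int_Rf^2w\le w(R)^{2\eta}+C\Lambda^{-2\eta}\le C\Lambda^{-2\eta(1-6k\eta)}.$$

For large $\lambda$, choose $\Lambda$ by $\sqrt K\Lambda^{1/b}=\lambda^{1-3/n}$. Then $\Lambda\ge c\lambda^{2(1-4/n)}$. Outside $R$, the inequality $|f|>\lambda$ forces $w_u<\lambda^{-3/n}$, an event of $w$-measure at most $K^n\lambda^{-3}$. As $4/n\le4k\eta$,

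$$w(|f|>\lambda)\le\lambda^{-2}\int_Rf^2w+K^n\lambda^{-3}\le C\lambda^{-2-4\eta(1-10k\eta)}.$$

The space $\mathbb L(-y)$ has exponent $2+4y/(1-2y)$. This is strictly below the tail exponent, because

$$y=\frac{k\eta}{k+1}\le\eta(1-12k\eta)<\eta(1-10k\eta)(1-2y).$$

Integrating the tail proves the bound. □

*Proof of Theorem 3.3.* Let $F_k$ be the $L^2(w)$ projection of $F$ onto the closure $\overline{\mathcal G_k}$. By (5), every element of this closure has degree at most $k$.

**Existence of components.** Put $y_k=0$ and $y_{j-1}=(1+1/k)(y_j+2/n)$. Then

$$y_0\le\frac{2ek}n<\frac{6k}n\le\frac1{12(k+1)^2}.$$

Suppose $F_j\in\mathbb L(y_j)$ has degree at most $j$, where $j\ge1$. For $|u|=j$, the function $\Pi_uF_j$ depends only on $x_u$, since $I-E_i$ annihilates it for every $i\notin u$. It lies in $\mathbb L(y_j+2/n)$. Define

$$f_u=P_u\Pi_uF_j,\qquad F_{j-1}=F_j-\sum_{|u|=j}f_u.$$

By Lemma A.5, $f_u$ is pure, lies in $\mathbb L(y_{j-1})$, and satisfies $\Pi_uf_u=\Pi_uF_j$. Also $\Pi_vf_u=0$ for $v\not\subseteq u$. Hence $F_{j-1}\in\mathbb L(y_{j-1})$ has degree at most $j-1$.

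The last remainder $F_0$ is constant, and we take it as $f_\emptyset$. Every step is linear and bounded. Thus $F_k=\sum_uf_u$, with the asserted estimate.

**Optimality.** Let $G$ be the sum of any feasible family with finite loss. Then $G\in L^2(w)$, and $G$ has degree at most $k$ by (5). We claim that $G\in\overline{\mathcal G_k}$. This is clear if $k=p$.

Otherwise, let $d$ be the part of $G$ orthogonal to $\overline{\mathcal G_k}$. It has degree at most $k$, and $M_u(wd)=0$ for all $|u|=k$. Apply Lemma A.3 with $g=wd$, $j=k+1$ and $a=b=2n/(n+1)$. Its exponent condition is $n\ge2k+1$, so $d=0$, proving the claim.

The optimal families are therefore exactly those with sum $F_k$, and their loss is the infimum over $\mathcal G_k$.

**Uniqueness.** Suppose a null family in $L^t(w)$ has a top component $f_u$, and put $j=|u|$. By Hölder's inequality, $f_u$ and $f_uw_u$ lie in $L^a$ for $1/a=1/2+7k/n$. Lemma A.1 gives $\Pi_uf_u=0$. Since $n\ge28k^2$, we have $(2j-1)/a\le j$. Lemma A.3 with $b=a$ gives $f_u^2w_u=0$, a contradiction. □
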